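# Why Colors Do Not Weaken the Standard LP: An Exact Integrality Gap for Chromatic Correlation Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In Chromatic Correlation Clustering (CCC), each pair of vertices carries one of $L$ colors or is marked dissimilar, and each cluster must choose one color. The standard LP for CCC can be rounded within $2.15$, and the usual analysis of pivot rounding cannot go below $2.11$. A recent preprint attributes this to an unavoidable *chromatic penalty* that grows with $L$.

We show that the penalty is zero. For every $L$, the integrality gap of the standard LP is exactly $2$, and a deterministic, polynomial-time, color-independent rounding attains it. The result also holds when each pair carries a probability distribution over labels. The proof replaces each wrongly colored edge by a fair mixture of a positive and a negative edge. It then adds two global inequalities to the triple analysis: one from the optimality of the LP solution, and one that is a sum of squares. No step is computer-assisted.

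## 1 Introduction

Correlation Clustering (CC) asks for a partition of a complete signed graph that contradicts as few signs as possible [5]. Its metric LP has integrality gap at least $2$ [8]. Pivot rounding of this LP achieves $2.5$ [2] and, with tuned probabilities, $2.06$ [9].

*Chromatic Correlation Clustering* [6] allows $L$ kinds of similarity. A colored pair is satisfied only inside a cluster of its own color. Roundings of the corresponding LP have improved from $4$ [3] to $2.5$ [14] and then $2.15$ [11]. The last of these papers also shows that its framework cannot reach $2.11$. Shihab, Akter and Sharma [13] read this as a structural effect. They assert that color-independent rounding has gap $2.06+\Delta(L)$ with $\Delta(L)\approx0.0734\,(L-1)/L$, and that the colors must be coupled to do better. The underlying question is the following.

> *What is the integrality gap of the standard CCC relaxation, and how does it depend on the number of colors?*

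We answer it exactly:
$$\mathrm{gap}_{\mathrm{CCC}}(L)=2\qquad\text{for every }L\ge1.$$

First, we remove the *neutral* edges, whose color differs from the color being processed (Section 4). A neutral edge has little LP budget to spare only when both endpoints are weakly attached to the current color, and such vertices are far from all others. This lets us replace the edge by a random signed edge. The replacement can violate triangle inequalities, but it preserves those that our analysis needs.

Second, we strengthen the triple analysis (Section 5). Even for one color, classical pivot rounding cannot reach $2$ [9], because it separates nearly identical vertices too often. We merge vertices at distance zero and use the fact that collapsing a ball cannot improve an optimal metric. Integrated over all radii, this fact supplies a surplus on triples of nearly identical vertices. A sum of squares carries that surplus to the triples that need it.

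Third, we obtain a deterministic color-independent algorithm of cost at most twice the LP value (Section 6). The matching lower bound is classical (Section 7).

## 2 Related Work

Assigning vertices to majority colors, and the resulting bound on the LP cost of a neutral edge, come from earlier work on CCC [3, 14, 11]. The triple analysis is due to [2, 9]. We also follow [9] in treating a weighted pair as a random unweighted one. The best published rounding of the metric LP for $L=1$ is $2.06$, and Cao and Xu [15] record reaching $2$ as open. Our proof therefore covers the one-color case as well.

Two of our ideas are adapted from work on the exponential-size cluster LP. Cao et al. [7] and García-Soriano and Schohn [10] use positive semidefiniteness to move charge between triples. Azizeddin and Kipouridis [4] improve the fractional solution before each pivot and charge the resulting optimality inequalities to triples. Our ball-collapse inequality is a metric counterpart of their node moves.

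The cluster LP gives better ratios against the integral optimum: $18/11+\varepsilon$ for CCC [12] (see also [1]), and slightly below $4/3$ for CC when combined with an SDP [4]. We do not improve these ratios. Our subject is the compact relaxation.

Our theorem contradicts the staircase formula and the lower bound for color-independent rounding stated in [13]. The coupling inequality $\sum_c x^c_{uv}\ge L-1$ proposed there already follows from $x^c_{uv}\ge x^c_u$ and $\sum_cx^c_u=L-1$. There is no conflict with the $2.11$ bound of [11], which concerns one family of algorithms analyzed one triple at a time.

## 3 Preliminaries

We write $t_+=\max\{t,0\}$.

### 3.1 Chromatic Correlation Clustering

The input is a vertex set $V$, a set $\mathcal L$ of $L$ colors, and a label in $\mathcal L\cup\{\gamma\}$ on each pair. A solution partitions $V$ and colors each cluster. A pair labeled $c\in\mathcal L$ costs $1$ unless it lies inside a cluster of color $c$. A pair labeled $\gamma$ costs $1$ if it lies inside a cluster.

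More generally, we let each pair carry a probability distribution $p_{uv}$ on labels and pay its expected cost.

### 3.2 LP Relaxation (CCC-LP)

The standard relaxation minimizes
$$\mathrm{LP}(x)=\sum_{uv}\Big(\sum_{c\in\mathcal L}p_{uv}(c)\,x^c_{uv}+p_{uv}(\gamma)\sum_{c\in\mathcal L}(1-x^c_{uv})\Big)$$
over variables in $[0,1]$, subject to
$$x^c_{uv}\ge\max\{x^c_u,x^c_v\},\qquad x^c_{uv}+x^c_{vz}\ge x^c_{uz},\qquad\sum_cx^c_u=L-1.$$

### 3.3 Color-Independent Rounding

Fix a feasible $x$. The sets $V_c=\{u:x^c_u<1/2\}$ are disjoint. We cluster each $V_c$ separately, using color $c$, and make all other vertices singletons. A pair not contained in any $V_c$ is separated and has $x^c_{uv}\ge1/2$ for every $c$. It therefore pays at most twice its LP cost.

Inside $V_c$, call the label $c$ *positive*, the label $\gamma$ *negative*, and every other label *neutral*. Put
$$d_{uv}=2x^c_{uv},\qquad\rho_u=\min\{1-2x^c_u,\ 1/2\},\qquad n_{uv}=\max\{\rho_u,\rho_v\}.$$
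For $c'\ne c$ we have $x^{c'}_{uv}\ge x^{c'}_u\ge1-x^c_u$, and likewise for $v$. Hence twice the LP cost of a label is at least the *budget* in this table.

| Label | Budget | Cost if apart | Cost if together | Slack | Sign |
|---|---|---|---|---|---|
| positive | $d_{uv}$ | $1$ | $0$ | $d_{uv}-1$ | $+1$ |
| negative | $2-d_{uv}$ | $0$ | $1$ | $2-d_{uv}$ | $-1$ |
| neutral | $1+n_{uv}$ | $1$ | $1$ | $n_{uv}$ | $0$ |

Budget minus cost equals the slack when the pair is apart, and slack plus sign when it is together.

We will merge vertices, so we work with the following weighted objects.

**Definition 3.1 (One-color instance).** A one-color instance consists of *nodes* $u$ with masses $m_u>0$ and values $\rho_u\in(0,1/2]$. Each pair of distinct nodes has weight $m_um_v$ and a distribution on the three labels. A node is *weak* if $\rho_u<1/2$.

A pseudometric $d$ with values in $[0,2]$ is *admissible* if
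$$d_{uv}\ge1-\rho_u\quad\text{whenever $u$ is weak and }v\neq u.\tag{1}$$
We write $B(d)$ for the weighted sum of the expected budgets.

Each $V_c$ is such an instance, with unit masses, and $2x^c$ is admissible. Minimizing $B$ over admissible pseudometrics is a linear program, in which the neutral budgets are constants. By (1), a weak node is at distance more than $1/2$ from every other node.

### 3.4 Triple-Based Analysis Framework

Let $\bar s_{uv}$ and $\bar\sigma_{uv}$ be the expected slack and sign of a pair. Removing a cluster $C$ decides all pairs that meet it. Their budget minus their cost is
$$\operatorname{sur}(C)=\sum_{uv\text{ meets }C}m_um_v\bar s_{uv}+\sum_{uv\subseteq C}m_um_v\bar\sigma_{uv}.\tag{2}$$
We seek a nonempty $C$ with $\operatorname{sur}(C)\ge0$. We will average (2) over a random pivot and group the terms by triples and pairs of nodes.

## 4 The Neutral Edge Decomposition

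Throughout Sections 4 and 5, $d$ is admissible and positive on all pairs of distinct nodes.

A *signed edge* is a pair $(\sigma,\ell)$ with sign $\sigma=\pm1$ and length $\ell\in(0,2]$. It is *short* if $\ell<1/2$.

- A positive edge has *parameter* $a=1-\ell$ and slack $s=-a$.
- A negative edge has *parameter* $S=2-\ell$ and slack $s=S$.

**Definition 4.1 (Surrogate).** The surrogate of a pair $uv$ is the following random signed edge. Draw a label from the distribution of the pair.

1. A positive label gives $(+,d_{uv})$, and a negative label gives $(-,d_{uv})$.
2. A neutral label with $n_{uv}=1/2$ gives $(+,d_{uv})$ or $(-,d_{uv})$, by a fair coin.
3. A neutral label with $n_{uv}<1/2$ gives $(+,1)$ or $(-,\max\{d_{uv},2-2n_{uv}\})$, by a fair coin.

Different pairs have independent surrogates.

**Definition 4.2 (Consistent triple).** Three signed edges are *consistent* if their lengths satisfy the triangle inequalities, or if none is short and the following conditions hold.

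- **(C1)** If two are positive with parameters $a,b>0$ and the third is negative with parameter $S$, then $S\ge a+b$.
- **(C2)** If one is positive with parameter $a>0$ and two are negative with parameters $S\ge S'$, then $S'\ge\min\{S,1\}-1+a$.

The triangle inequalities imply (C1) and (C2), so every consistent triple satisfies both.

**Theorem 4.3 (Neutral Edge Decomposition).** The surrogate of every pair satisfies $\mathbb E\sigma=\bar\sigma_{uv}$ and $\mathbb Es\le\bar s_{uv}$. The surrogates on any three nodes are always consistent. If one of them arises from rule 3, then all three distances and all three surrogate lengths exceed $1/2$.

*Proof.* Rules 2 and 3 have mean sign zero. Their mean slacks are $1/2$ and $\frac12\min\{2-d_{uv},2n_{uv}\}$, and each is at most $n_{uv}$.

If rule 3 is not used on a triple, its lengths are the true distances. Suppose it is used on $uv$. Then $u$ and $v$ are both weak. Every pair of the triple contains one of them, so (1) shows that all three distances are at least $1-n_{uv}>1/2$. Rule 3 only produces lengths at least $1$, so no surrogate is short. Moreover, a positive surrogate with parameter $a>0$ has its true length, and $a\le n_{uv}$.

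In (C1), the negative edge must therefore be $uv$. Its parameter is $\min\{2-d_{uv},2n_{uv}\}$, and both entries are at least $a+b$.

In (C2), suppose first that the edge with parameter $S'$ has its true length. Rule 3 never increases a negative parameter, so the triangle inequality for $d$ gives $S'\ge S-1+a$. Otherwise we may take that edge to be $uv$. Then $S'=2n_{uv}\ge a$, which suffices. ∎

## 5 Global Inequalities and the Local Bound

### 5.1 Collapsing Balls

Let $\omega(\ell)=(1-2\ell)_+$. In a triangle, let $\ell_i$ be one side and $\ell_j\le\ell_k$ the other two. Define
$$\Gamma_i=\omega(\ell_k)+(\ell_i-\ell_k)\frac{\omega(\ell_j)}{\ell_j}.$$
Give a triple $T=\{u,v,z\}$ of distinct nodes the weight $M_T=m_um_vm_z$. Give a pair the weight $M_{uv}=m_um_v(m_u+m_v)$.

**Proposition 5.1 (Collapse inequality).** If $d$ minimizes $B$, then
$$\sum_TM_T\sum_{i=1}^3\bar\sigma_i\Gamma_i+\sum_{uv}M_{uv}\,\bar\sigma_{uv}\,\omega(d_{uv})\le0,\tag{3}$$
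where $i$ ranges over the sides of $T$.

*Proof.* Fix a node $z$ and a radius $R\in(0,1/2)$. Let $\pi$ send each node within distance $R$ of $z$ to $z$, and fix all other nodes. Put $d^{z,R}_{uv}=d_{\pi(u)\pi(v)}$. This is a pseudometric. A weak node is not moved, and no other node is moved onto it, so $d^{z,R}$ is admissible. Optimality gives
$$\sum_{uv}m_um_v\bar\sigma_{uv}\,(d_{uv}-d^{z,R}_{uv})=B(d)-B(d^{z,R})\le0.$$

Integrate this against $dR/R^2$. The integrand vanishes near zero, because all distances are positive. The radii $R\in(0,1/2)$ with $R\ge\ell$ have measure $W(\ell)=\omega(\ell)/\ell$.

For a pair $zu$, the integrated decrease in length is $d_{zu}W(d_{zu})=\omega(d_{zu})$. For a pair of length $\ell_i$ whose endpoints are at distances $\ell_j\le\ell_k$ from $z$, it is
$$\ell_iW(\ell_k)+(\ell_i-\ell_k)\big(W(\ell_j)-W(\ell_k)\big)=\Gamma_i.$$
Multiply by $m_z$ and sum over $z$. ∎

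### 5.2 Rounding Functions and the Local Bound

The rounding has two *modes*. Mode 1 has probability $1/4$ and mode 2 has probability $3/4$. We write $\langle\cdot\rangle$ for the average over the mode.

Each signed edge receives an inclusion probability $q$ in each mode, with mean $\nu=\langle q\rangle$. It also receives a number $\theta$, used only in the analysis.

| Signed edge | $q^{(1)}$ | $q^{(2)}$ | $\theta$ |
|---|---|---|---|
| positive, $a\le0$ | $0$ | $0$ | $0$ |
| positive, $0<a<5/12$ | $5a/(1+3a)$ | $12a/5$ | $-3a(1-\nu)$ |
| positive, $a\ge5/12$ | $1$ | $1$ | $\min\{1,\,12(a-\frac12)_+\}$ |
| negative, $S<1$ | $2S/(1+S)$ | $S^2/(1+S)$ | $0$ |
| negative, $S\ge1$ | $1$ | $1$ | $-\min\{\frac12,\,3(S-1)\}$ |

For three signed edges, with $\{i,j,k\}=\{1,2,3\}$, define
$$U=\sum_i\big\langle s_i(q_j+q_k-q_jq_k)+\sigma_iq_jq_k\big\rangle,\qquad N=\frac12\sum_i\sigma_i\Gamma_i,\qquad Q=\frac13\sum_i\theta_j\theta_k.$$
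The classical analysis would require $U\ge0$, which is false here. The following two statements replace it.

**Theorem 5.2 (Triple inequality).** Every consistent triple satisfies $U+N\ge Q$.

**Proposition 5.3 (Pair inequality).** The surrogate of every pair $uv$ satisfies
$$\mathbb Es+\mathbb E\sigma\cdot\mathbb E\nu+\tfrac12\,\mathbb E\sigma\cdot\omega(d_{uv})\ge\tfrac16(\mathbb E\theta)^2.$$

Full proofs are in Appendices A and B.

## 6 Bypassing the Barrier: Rounding with Ratio Two

Given a pivot $z$ and a mode, form a random cluster as follows. Include $z$, and include every other node $u$ independently with probability $\mathbb Eq_{zu}$. Here the expectation is over the surrogate of $zu$.

**Proposition 6.1 (A cluster that pays for itself).** Suppose $d$ minimizes $B$ and is positive on distinct nodes. Then some pivot and some mode give a cluster of nonnegative expected surplus.

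*Proof.* Let $\Sigma$ be the sum over $z$ of $m_z$ times the expected surplus with pivot $z$ and a random mode.

In (2), each slack has a nonnegative coefficient. By Theorem 4.3, replacing $\bar s$ by $\mathbb Es$ can only lower $\Sigma$. Since surrogates of different pairs are independent,
$$\Sigma\ge\sum_TM_T\,\mathbb EU+\sum_{uv}M_{uv}(\mathbb Es+\mathbb E\sigma\cdot\mathbb E\nu).$$
The second sum accounts for the pairs that contain the pivot.

By Theorem 4.3, each $\Gamma_i$ is the same for the surrogate lengths as for the true distances: either the lengths agree, or both versions are zero. Add half of the nonpositive left side of (3), and apply Theorem 5.2 and Proposition 5.3. This gives
$$\Sigma\ge\sum_TM_T\,\mathbb EQ+\frac16\sum_{uv}M_{uv}(\mathbb E\theta_{uv})^2=\frac16\sum_zm_z\Big(\sum_{u\ne z}m_u\,\mathbb E\theta_{zu}\Big)^2\ge0.\qquad∎$$

**Algorithm 1 (Merge or pivot).**

1. From $x$, form the one-color instances on the sets $V_c$. Make all other vertices singletons.
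2. For each color $c$, repeat the following while nodes remain.
   - Compute an admissible $d$ that minimizes $B$ on the remaining nodes.
   - If $d_{uv}=0$ for some $u\ne v$, merge them into a node of mass $m_u+m_v$ with $\rho=1/2$. Average their label distributions to other nodes by mass.
   - Otherwise, find a nonempty $C$ with $\operatorname{sur}(C)\ge0$, output it with color $c$, and remove it.

**Theorem 6.2 (Main theorem).** Given any feasible solution $x$ of CCC-LP, Algorithm 1 runs in deterministic polynomial time and returns a solution of cost at most $2\,\mathrm{LP}(x)$.

*Proof.* We show by induction on the number of nodes that a one-color instance is clustered at cost at most $\min B$. Section 3.3 then gives the bound.

Suppose $d_{uv}=0$. Neither node is weak, and they have equal distances to all other nodes. Merging them therefore preserves admissibility and the total budget of all other pairs. The pair $uv$ has budgets $0,2,3/2$ for its three labels, and these cover its costs $0,1,1$.

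In a pivot step, $\operatorname{sur}(C)\ge0$ says that the decided pairs are paid for by their budgets. The restriction of $d$ to the remaining nodes is admissible, so induction applies.

To find $C$, note that the expected surplus is an explicit multilinear function of the inclusion probabilities. Evaluate it for every pivot and mode, and take a nonnegative value, which exists by Proposition 6.1. Then fix the probabilities to $0$ or $1$ one at a time without decreasing it. Each iteration reduces the number of nodes, so at most $|V|$ linear programs of polynomial size are solved. ∎

## 7 Tight Instance Family

The star of Charikar, Guruswami and Wirth [8] is tight for every $L$. Join a center to $k$ leaves with color $c$, and label all pairs of leaves $\gamma$. A solution that places $j$ leaves with the center costs at least $k-j+\binom j2\ge k-1$.

For the LP, set $x^c_u=0$ on all vertices, $x^c_{uv}=1/2$ on the star, and $x^c_{uv}=1$ between leaves. Set all variables of other colors to $1$. This solution is feasible and costs $k/2$. Letting $k\to\infty$ and applying Theorem 6.2 gives the exact gap.

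**Corollary 7.1.** For every $L\ge1$, the integrality gap of CCC-LP is exactly $2$, with or without probability weights. Color-independent rounding attains it.

## 8 Discussion and Open Problems

Colors do not increase the integrality gap of the standard LP. The barrier of [11] comes from restrictions on the rounding and its analysis. In that framework, a neutral edge is rounded by its length alone, although its spare budget depends on the color marginals of its endpoints. Each triple must also pay for itself. Removing these restrictions yields the optimal ratio.

Three questions remain.

- The cluster LP has gap $4/3$ for one color [4]. Is its gap also independent of $L$?
- Can ratio $2$ be attained without solving a new LP in each iteration?
- Is there an approximation-preserving reduction from CCC to CC? Equal LP gaps do not imply one.

## Appendix A. Proof of the Triple Inequality (Theorem 5.2)

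Beyond (C1) and (C2), we use triangle inequalities only when some edge is short. Definition 4.2 guarantees them in that case.

### A.1 Elementary Bounds

For a positive edge with parameter $a$, write $q_a$ and $\nu_a$ for its probabilities, and put
$$f_a=\min\{1,12(a-\tfrac12)_+\},\qquad h_a=a_+(1-\nu_a),\qquad\omega_a=(2a-1)_+.$$
Then $\theta=f_a-3h_a$, and $f_a=1$ exactly when $a\ge7/12$. In both modes $q_a\ge a$. For $0<a<5/12$ we have $q_a\ge2a$ and $\nu_a\le3.05a$. In particular, $h_a\le1/8$ always.

For a negative edge with parameter $S$, write $g$ for its inclusion probability, $G=\langle g\rangle$, and $\psi=-\theta\in[0,1/2]$. In each mode, $g$ is nondecreasing in $S$. For $S<1$,
$$g^{(1)}\ge S,\qquad g^{(2)}\ge\frac{3S-1}4,\qquad G\le S.\tag{4}$$
For all $S$,
$$\omega=(2S-3)_+\le(S-1)_+,\qquad\psi^2\le\tfrac32(S-1)_+.\tag{5}$$

To bound $N$, order the lengths as $\ell_1\le\ell_2\le\ell_3$ and let $\omega_i=\omega(\ell_i)$. Then
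$$\Gamma_1=\omega_3-\delta',\qquad\Gamma_2=\omega_3-\delta,\qquad\Gamma_3=\omega_2+\delta,$$
where $\delta=(\ell_3-\ell_2)\omega_1/\ell_1\in[0,\omega_1]$ and $\delta'=(\ell_3-\ell_1)\omega_2/\ell_2\in[0,\omega_2]$. The eight sign patterns give:

| $\sigma_1\sigma_2\sigma_3$ | $2N$ | $\sigma_1\sigma_2\sigma_3$ | $2N$ |
|---|---|---|---|
| $+++$ | $\omega_2+2\omega_3-\delta'$ | $---$ | $-\omega_2-2\omega_3+\delta'$ |
| $-++$ | $\omega_2+\delta'$ | $+--$ | $-\omega_2-\delta'$ |
| $+-+$ | $\omega_2+2\delta-\delta'$ | $-+-$ | $-\omega_2-2\delta+\delta'$ |
| $++-$ | $2\omega_3-\omega_2-2\delta-\delta'$ | $--+$ | $\omega_2-2\omega_3+2\delta+\delta'$ |

We also have $\omega_1+\omega_2-\omega_3\le1$. This is clear if $\omega_2=0$, and otherwise follows from $\ell_3\le\ell_1+\ell_2$. Hence:

- **(N0)** With no negative edge, $N\ge\omega_3$.
- **(N1)** With one negative edge and positive parameters $a,b$, we have $N\ge-\min\{1,\omega_a+\omega_b\}$.
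- **(N2)** With two negative edges, $N\ge-\omega_*-\omega_2/2\ge-\frac32\omega_*$. Here $\omega_*$ is the value of $\omega$ on the shorter negative edge.
- **(N3)** With three negative edges, $N\ge-(\omega_2+2\omega_3)/2$.

### A.2 Three Positive Edges

**Case 1: at least two edges are short.** Let the parameters be $a\ge a'\ge b$. Then $b\ge a+a'-1>0$.

If $b\ge5/12$, all inclusion probabilities are $1$, so $U=\ell_1+\ell_2+\ell_3\ge2\ell_3$. By (N0),
$$U+N\ge2\ell_3+\omega_3\ge1\ge Q.$$

If $b<5/12$, then $N\ge0$ and
$$U=1-b+2\nu_b-a-a'\ge2\nu_b-2b\ge2b.$$
On the other hand, $Q\le f_af_{a'}/3\le(f_a+f_{a'})/6\le2(a+a'-1)\le2b$.

**Case 2: at most one edge is short.** Since $N\ge0$, it suffices to show $U\ge Q$. Replace every parameter below zero by zero. This leaves $Q$ unchanged and does not increase $U$. Afterwards $c\ge(a+b-1)_+$ for every ordering $a,b,c$ of the parameters.

The difference $U-Q$ is the sum, over the three pairs $\{a,b\}$, of
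$$H=(1+c)\langle q_aq_b\rangle-a\nu_b-b\nu_a-\theta_a\theta_b/3.$$
We show that $H\ge0$. Take $a\ge b$, so $b\le1/2$. If $b=0$, then $H=0$.

*(i) $b\ge5/12$.* Here $\theta_b=0$ and $H=1+c-a-b\ge0$.

*(ii) $0<b<5/12\le a$.* With $\ell=1-a$,
$$H=(\ell+c)\nu_b-b+f_ah_b.$$
If $\ell\le5/12$, then $f_a=1$ and $\ell+c\ge b$, so $H\ge0$. If $\ell\ge1/2$, then $\ell\nu_b\ge b$. On $[5/12,1/2]$, the lower bound $\ell\nu_b-b+f_ah_b$ is affine in $\ell$ and nonnegative at both ends.

*(iii) $0<b\le a<5/12$.* Put $u_a=1-q_a^{(1)}=(1-2a)/(1+3a)$. The inequality $q^{(1)}_a-q^{(2)}_a\le4/15$ is equivalent to $7.2a^2-1.8a+4/15\ge0$, which holds because the discriminant is negative. Hence $1-\nu_a\le u_a+1/5$. Using also $1-a-b\ge(1-2a)(1-2b)$, we get
$$\begin{aligned}\frac H{ab}&\ge\frac{15(1-a-b)}{4(1+3a)(1+3b)}+\frac{18}{25}-3(1-\nu_a)(1-\nu_b)\\&\ge\tfrac{15}4u_au_b+\tfrac{18}{25}-3(u_a+\tfrac15)(u_b+\tfrac15)\\&=\tfrac35(1-u_a)(1-u_b)+\tfrac3{20}u_au_b\ \ge\ 0.\end{aligned}$$

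### A.3 One Negative Edge

Let the positive parameters be $a\ge b$, and the negative parameter $S$.

**Case 1: $b\le0$.** Here
$$U=S\nu_a-b\,\langle q_a+g-q_ag\rangle+\langle g(q_a-a)\rangle,$$
and all three terms are nonnegative.

If $a\le1/2$, then $N\ge0$ and $Q=\psi h_a\le S\nu_a$. If $a>1/2$, then $Q\le0$, and the triangle inequality gives $U\ge S-b\ge a\ge\omega_a\ge-N$.

From now on $b>0$, so $S\ge a+b$ by (C1).

**Case 2: $S\ge1$.** Now $g=1$ and
$$U=S\langle q_a+q_b-q_aq_b\rangle-\langle q_aq_b\rangle+\nu_a+\nu_b-a-b.$$
If $a<5/12$, then $U\ge a+b$ and $N\ge0$, while $Q\le3h_ah_b+(h_a+h_b)/2\le a+b$.

If $a\ge5/12$, then $U=1+S-a-b\ge1$. Since $N\ge-1$, we are done whenever $Q\le0$.

- For $b<5/12$, we have $Q=(\psi-f_a)h_b-\psi f_a/3$. This is nonpositive if $f_a=1$. Otherwise $N\ge-\omega_a\ge-1/6$ and $Q\le1/16$, which suffices.
- For $5/12\le b\le1/2$, we have $Q=-\psi f_a/3\le0$.
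- For $b>1/2$, we have $f_a+f_b\le\min\{2,12(S-1)\}=4\psi$. Thus $3Q=f_af_b-\psi(f_a+f_b)\le0$.

**Case 3: $S<1$.** Now $b<1/2$ and $\psi=0$. By (N1), it suffices to prove
$$U\ge\omega_a+\theta_a\theta_b/3.\tag{6}$$
In each mode, the coefficient of $S$ in $U$ is nonnegative, and the coefficient of $g$ is at least $q_a+q_b-a-b\ge0$. We may therefore take $S=a+b$. The value of $U$ in one mode is then
$$aq_a+bq_b-(1+S)q_aq_b+g\,(q_a+q_b-S+aq_b+bq_a).\tag{7}$$

*(i) $a<5/12$.* Put $p=ab\le S^2/4$ and $D=(1+3a)(1+3b)\le(1+3S/2)^2$. In mode 1,
$$\begin{aligned}DU^{(1)}&=5S^2-35p-10pS+\frac{2S^2(4-3S)+2S(40+6S)p}{1+S}\\&\ge p\,\frac{17+31S+2S^2}{1+S}\ \ge\ p\,(17+8S).\end{aligned}$$
In mode 2,
$$\begin{aligned}U^{(2)}&=2.4(S^2-2p)-5.76(1+S)p+\frac{S^2(1.4S+4.8p)}{1+S}\\&\ge p\Big(-0.96-5.76S+\frac{S(5.6+4.8S)}{1+S}\Big)\ \ge\ -p\,(0.96+0.56S).\end{aligned}$$
In each display the first inequality uses $S^2\ge4p$, and the second uses $S\le1$.

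Let $R_a=(1+3a)(1-\nu_a)=1-0.05a-5.4a^2\in[0,1]$. Then
$$DQ/p=3R_aR_b\le\tfrac32(R_a+R_b)\le3-4.05S^2.$$
Combining the three bounds,
$$\begin{aligned}\frac{D(U-Q)}p&\ge4.25+2S-(0.72+0.42S)(1+1.5S)^2-3+4.05S^2\\&=(0.53-0.58S)+S^2(1.17-0.945S).\end{aligned}$$
This is positive because $S<5/6$.

In the remaining subcases $q_a=1$, and (7) becomes
$$(1-q_b)\big(a+(1-a)g\big)+q_b(2g-1).\tag{8}$$

*(ii) $b\ge5/12$.* Here $U=2G-1$ and $\theta_b=0$. Since $S\ge5/6$, we have $G\ge45/88>1/2$. By (4), also $G\ge(13S-3)/16\ge S-5/12\ge a$. Thus $U\ge\omega_a$.

*(iii) $b<5/12\le a\le1/2$.* The right side of (6) is zero. Expression (8) is nondecreasing in $a$, so take $a=5/12$. Then $S<5/6$ and $3S-1=\frac14+3b$. Using (4),
$$U^{(1)}\ge2g^{(1)}-1\ge\tfrac6{11}\big(\tfrac14+3b\big),\qquad U^{(2)}\ge\tfrac5{12}(1-2.4b)+2.4b\big(\tfrac32b-\tfrac78\big).$$
Hence $U\ge0.346-1.92b+2.7b^2$. This is positive because $1.92^2<4\cdot0.346\cdot2.7$.

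*(iv) $b<5/12$ and $a>1/2$.* Put $\ell=1-a$ and $\eta=1-S=\ell-b>0$. Subtracting $\omega_a=2a-1$ from (8) leaves
$$(1-q_b)\,\ell(1+g)+q_b\cdot2(g-a).$$
In mode 1, (4) gives $\ell(1+g)\ge2b$ and $2(g-a)\ge2b$. In mode 2, it gives $\ell(1+g)\ge\frac32b+\frac\eta2$ and $2(g-a)\ge2b-1+\frac\eta2$. Therefore
$$U-\omega_a-Q\ge0.9b^2-0.175b+0.375\eta+f_ah_b.$$
The right side is nonnegative if $b\ge1/5$. Suppose $b<1/5$. If $\ell\le5/12$, then $f_ah_b\ge b(1-3.05b)>0.175b$. If $\ell>5/12$, then $\eta>b$. So (6) holds in each case.

### A.4 Two Negative Edges

Let the positive parameter be $a$. Let the negative parameters be $S\ge S'$, with probabilities $g,g'$. Put $t=g+g'-gg'$. Then
$$U=\langle q_aX+(1-q_a)Y\rangle,\qquad X=S+S'-(1+a)t,\qquad Y=Sg'+S'g+gg'-at.$$

**Case 1: $S<1$.** Here $Q=0$ and $N\ge0$, so we need $U\ge0$. This is clear for $a\le0$.

For $0<a<5/12$,
$$U\ge\langle q_a(S-g)-ag\rangle+\langle q_a(S'-g')-ag'\rangle.$$
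Since $S-g^{(1)}\le0$ and $q^{(1)}_a\le5a$, the first term is at least
$$\frac{aS}{1+S}\Big(-\frac54(1-S)+\frac95-\frac12-\frac34S\Big)=\frac{aS(0.05+0.5S)}{1+S}\ge0.$$
The same holds for the second term.

For $a\ge5/12$, put $r=S+S'$, $p=SS'$ and $\eta=S-S'$. By (C2), $a\le1-\eta$. In the two modes,
$$t^{(1)}=\frac{2r}{1+r+p},\qquad t^{(2)}=\frac{P}{1+r+p},\qquad\text{where }P=r^2-2p+pr-p^2\ge0.$$
We have $U\ge r-(2-\eta)\langle t\rangle$. Using $r^2=\eta^2+4p$, this gives
$$4(1+r+p)\,U\ge2\eta(r-\eta)+2p(2-r)+6p^2+3\eta P\ge0.$$

**Case 2: $S\ge1>S'$.** Now $t=1$ and $Q\le h_a/2$.

We have $S'-a\ge\omega_*$. If $\omega_*=0$, this is trivial for $a\le 0$ and is (C2) for $a>0$. Otherwise the triangle inequality gives $S'-a\ge S-1\ge\omega_*$. Consequently $X\ge2\omega_*$ and $Y\ge\omega_*+2g'$.

If $a\ge5/12$, then $U\ge2\omega_*\ge-N$ and $Q\le0$.

If $a<5/12$, at most one edge is short, so (N2) gives $N\ge-\omega_*$. Thus
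$$U+N\ge2\langle(1-q_a)g'\rangle.$$
This settles $a\le0$. For $a>0$ we have $S'\ge a$, so $g'$ is at least its value at parameter $a$. Hence
$$\frac{8(1+a)}a\Big(2\langle(1-q_a)g'\rangle-\frac{h_a}2\Big)\ge(7-a)(1-q^{(1)}_a)-(3-9a)(1-q^{(2)}_a).$$
The right side is nonnegative for $a\ge1/3$. For $a<1/3$, use $1-q^{(2)}_a\le(1+3a)(1-q^{(1)}_a)$ and $(3-9a)(1+3a)\le3$.

**Case 3: $S'\ge1$.** Now $U\ge X=S+S'-1-a$, and $Q\le1/12+h_a\le5/24$.

If $\omega_*>0$, the triangle inequality gives $X\ge2(S-1)=1+\omega_*$. By (N2), $U+N\ge1/2$.

If $\omega_*=0$, then $U+N\ge1-a$. This exceeds $5/24$ when $a<7/12$. When $a\ge7/12$, we have $3Q=\psi\psi'-\psi-\psi'\le0$.

### A.5 Three Negative Edges

Let the parameters be $S_1\ge S_2\ge S_3$.

**Case 1: $S_2<1$.** Here $Q=0$ and $N\ge0$. Fix a mode and put $\tilde S_i=g_i/(2-g_i)$. Then $\tilde S_i\le S_i$ and $\tilde S_i=g_i(1+\tilde S_i)/2$. The value of $U$ in this mode is at least
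$$\sum_i\big(\tilde S_i(g_j+g_k-g_jg_k)-g_jg_k\big)=\frac12\sum_{i<j}g_k\,(g_i-g_j)(\tilde S_i-\tilde S_j)\ge0.$$

**Case 2: $S_2\ge1$.** By (4),
$$U=S_1+S_2+S_3-1-2G_3\ge\sum_i(S_i-1)_+.$$
We have $Q\le\frac13\sum_i\psi_i^2$, and (N3) gives $-N\le\frac12\sum_i\omega_i$. By (5), each of these is at most $\frac12\sum_i(S_i-1)_+$. This completes the proof. ∎

## Appendix B. Proof of the Pair Inequality (Proposition 5.3)

Every signed edge satisfies
$$s+\sigma\nu+\sigma\omega(\ell)/2\ge\theta^2/6.\tag{9}$$
There are four cases.

- For a positive edge with $a\le0$ or $5/12\le a\le1/2$, the left side is nonnegative and $\theta=0$.
- For a positive edge with $0<a<5/12$, the left side is at least $a$, and $\theta^2/6\le3a^2/2\le a$.
- For a short positive edge, the left side equals $1/2$.
- For a negative edge, use (4) when $S<1$ and (5) when $S\ge1$.

All surrogates of $uv$ have $\omega(\ell)=\omega(d_{uv})$. Call this value $\omega$. For two signed edges $\tau,\tau'$, define
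$$K(\tau,\tau')=s+s'+\sigma\nu'+\sigma'\nu+(\sigma+\sigma')\omega/2-\theta\theta'/3.$$
The proposition says that $\mathbb EK\ge0$ for two independent surrogates of $uv$.

If the signs agree, (9) gives $K\ge(\theta-\theta')^2/6\ge0$. Otherwise, let $\tau$ be positive with parameter $a$, and $\tau'$ negative with parameter $S$. Then
$$K=-a+S+\nu'-\nu-\theta\theta'/3.$$
This is nonnegative if $a\le0$. If $a>0$, then $\tau=(+,d_{uv})$. If also $\tau'=(-,d_{uv})$, then $K=2-\nu-\theta\theta'/3>0$.

In the one remaining case, $a>0$ and $\tau'$ comes from rule 3. Then $S=2n_{uv}\ge2a$ and $\omega=0$. Group this outcome with the equally likely outcome $\tau''=(+,1)$ of the same coin. Since $\theta'=\theta''=0$,
$$K(\tau,\tau')+K(\tau,\tau'')=(-a+S+\nu'-\nu)+(-a+\nu)\ge0.$$
Hence $\mathbb EK\ge0$. ∎
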